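# Non-monotone Subspace Selection under a Height Constraint: Asymptotically Tight Oracle Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Given exact greedy steps, a nonnegative directional DR-submodular function on the subspaces of a $d$-dimensional space can be maximized within a constant factor if there is no constraint. The same holds under the constraint $\dim X\le k$ if the function is monotone. For set functions, a constant factor survives when non-monotonicity and a cardinality constraint are combined. We show that for subspaces it does not. Let
$$\rho(\kappa)=\frac{\sqrt{\kappa(1-\kappa)}}{1+\sqrt{\kappa(1-\kappa)}}.$$
Over $\mathbb R$, for algorithms with finitely many value queries and exact greedy steps, the optimal ratio is $\Theta(1/k+\sqrt{k/d})$ for $1\le k\le d/2$. It is $(1+o(1))\rho(k/d)$ if in addition $k/d^{1/3}\to\infty$. A double greedy algorithm driven by a fixed biased coin attains these ratios. Over every finite field $\mathbb F_q$, if $k/d\to\kappa\in(0,1/2]$, then exceeding $\rho(\kappa)$ by a constant requires $q^{\Omega(d^2)}$ queries.

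## 1 Introduction

**Background and motivation.** Nakashima and Maehara [8] introduced *directional DR-submodularity* to explain the success of greedy methods in principal component analysis and related problems. Let $\mathcal L$ be a modular lattice of height $d$ with height function $h$. The main example is the lattice of subspaces of $\mathbb R^d$, with $h=\dim$. We study the problem
$$\text{maximize } f(X)\quad\text{subject to } h(X)\le k, \tag{1.1}$$
where $f$ is nonnegative and bidirectional DR-submodular, but need not be monotone. It arises when an objective that rewards diversity, such as the quantum cut function of [8], is used to choose a subspace of small dimension.

The algorithms of [8] suggest that approximation guarantees for set functions carry over to this class. We ask whether this is true for (1.1).

**Existing approach.** On modular lattices, [8] gives the ratio $1-1/e$ for (1.1) with monotone $f$. It gives $1/3$ for non-monotone $f$ without the constraint. To our knowledge, the combination has not been analyzed.

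On sets, the combination is handled by randomization [2]. If a random set contains each element with small probability, then adding it to the optimum destroys little value in expectation. This argument does not extend to subspaces. If $U\subset\mathbb R^d$ has codimension $m$, then almost every $m$-dimensional subspace $X$ satisfies $X+U=\mathbb R^d$. A penalty on the image of $X$ modulo $U$ is therefore paid in full by a random choice.

**Our approach.** We hide a pair of subspaces $O\le U$. The objective depends on $X$ only through $\dim X$, $\dim(X\cap U)$ and $\dim(X\cap O)$. In our simplest example, the main term is the directed cut
$$\dim(X\cap O)\cdot\operatorname{codim}(X+U).$$
It is large at $X=O$ and vanishes at generic subspaces. The other terms make the objective a function of the dimension alone near generic subspaces, so that greedy steps reveal nothing about $O$ or $U$.

For the algorithm, we change how double greedy chooses between its lower and upper solutions. A biased coin makes the choice, independently of the objective. The visited elements form a maximal chain on which $f$ is concave, and a martingale argument bounds the optimum by the feasible part of this chain.

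**Our contributions.** Assume $1\le k\le d/2$, and write
$$\rho(\kappa)=\frac1{1+\theta+1/\theta},\qquad \theta=\theta(\kappa)=\sqrt{\frac{\kappa}{1-\kappa}}. \tag{1.2}$$

1. With $d$ exact greedy steps, we attain the expected ratio $\max\{1/k,\ \rho-\sqrt{\rho/k}\}$, where $\rho=\rho(k/d)$. This holds on every modular lattice, under conditions (D) and (U) of Section 2 (Theorem 9).
2. Over $\mathbb R$ and for $k\le d/3$, no finite number of value queries and exact greedy steps gives a ratio above $\sqrt{k/(d-k)}+3/(2k)$ (Theorem 10). The optimal ratio for the worst $k$ is thus $\Theta(d^{-1/3})$.
3. If $k/d\to\kappa>0$, the constant $\rho(\kappa)$ is optimal. Beating it by a constant takes $q^{\Omega(d^2)}$ queries over $\mathbb F_q$. Over $\mathbb R$, no finite number suffices, even for $C^2$ objectives (Theorem 11).

The height constraint is both an order-consistent knapsack constraint [8] and a uniform supermatroid constraint [6]. So neither class admits a constant ratio for non-monotone objectives in these oracle models. The Appendix contains all proofs.

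**Related Work.** The double greedy algorithm, and its analysis through a copy of the optimum kept between the two solutions, are due to Buchbinder, Feldman, Naor and Schwartz [3]. We use the lattice steps and marginal comparisons of [8].

The closest algorithmic result is the continuous double greedy of [2] for choosing $k$ of $d$ elements. Its ratio is $(1+d/(2\sqrt{k(d-k)}))^{-1}-o(1)$, which is (1.2) with an additional factor 2. On sets, that ratio is far from optimal for small $k/d$. Random greedy gives $1/e$ [2], and Aggarwal and Du [1] recently obtained $2\sqrt3-3-\varepsilon$ under any matroid constraint.

Gottschalk and Peis [5] studied DR-submodularity on distributive lattices, and Maehara, Nakashima and Yamaguchi [7] extended continuous greedy to them. Maehara and Nakashima [6] treated supermatroid constraints on modular lattices for monotone objectives.

Our lower bounds use the indistinguishability method of Feige, Mirrokni and Vondrák [4]. The flattening in Proposition 8, which combines a slow cutoff with a concave correction, follows an idea of Vondrák [9].

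## 2 Preliminaries

We write $X\prec Y$ if $Y$ covers $X$, and $s_+=\max\{s,0\}$. For a field $\mathbb F$, the lattice of subspaces of $\mathbb F^d$ is $\mathcal L(\mathbb F^d)$. On this lattice, the definitions of [8] with additive gap zero read as follows.

**Definition 1** (Directional DR-submodularity). Let $f\colon\mathcal L(\mathbb F^d)\to\mathbb R$.

- $f$ is *downward DR-submodular* if, whenever $X\le Y\prec Y'$, some line $b$ with $Y+b=Y'$ satisfies $f(Y')-f(Y)\le f(X+b)-f(X)$.
- $f$ is *upward DR-submodular* if, whenever $X\prec X'\le Y$, some $\mathring Y$ with $X\le\mathring Y\prec Y$ and $\mathring Y+X'=Y$ satisfies $f(X')-f(X)\ge f(Y)-f(\mathring Y)$.
- $f$ is *bidirectional DR-submodular* if both hold.

Our algorithm needs only two consequences, which make sense on any modular lattice of finite height.

- **(D)** If $X\le Y\prec Y'$, there is $X'$ with $X\prec X'\le Y'$ and $f(Y')-f(Y)\le f(X')-f(X)$.
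- **(U)** If $X\prec X'\le Y$, there is $\mathring Y$ with $X\le\mathring Y\prec Y$ and $f(X')-f(X)\ge f(Y)-f(\mathring Y)$.

On such a lattice, the covers of $X$ are exactly its joins with admissible elements. Hence (D) follows from downward DR-submodularity as defined in [8]. Condition (U) is the order dual of (D), and follows from upward DR-submodularity as defined in [6].

An *exact greedy step* receives $A<B$. It returns a maximizer of $f$, with its value, over either $\{A':A\prec A'\le B\}$ or $\{B':A\le B'\prec B\}$. As in [8], we assume that these maxima are attained. An *instance* on $\mathcal L(\mathbb F^d)$ is a nonnegative bidirectional DR-submodular function with this property. The supremum in (1.1) is denoted by $\mathrm{OPT}$.

Our lower bounds allow a stronger oracle. The *distance* between $X$ and $Y$ is $\dim(X+Y)-\dim(X\cap Y)$. An *$r$-query* at $X$ returns the entire restriction of $f$ to the subspaces within distance $r$ of $X$. A $0$-query is a value query, and a $1$-query simulates an exact greedy step.

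Algorithms may be adaptive and randomized, and may query infeasible subspaces. Computation between queries is unrestricted, apart from measurability. An algorithm has *ratio* $\alpha$ if, on every instance, it returns a feasible element with expected value at least $\alpha\,\mathrm{OPT}$.

A function $G$ on a box in $\mathbb Z^3$ or $\mathbb R^3$ is *DR-submodular* if
$$G(s+e)-G(s)\ge G(t+e)-G(t)\qquad(s\le t,\ e\ge0)$$
whenever the four points lie in the box. For a $C^2$ function, it suffices that all second partial derivatives are nonpositive.

## 3 Directional DR-submodular functions from flags

Fix positive integers with $m+n+k=d$. Consider a flag
$$\mathbb F^d=F_0>F_1=U>F_2=O>F_3=0,\qquad \operatorname{codim}U=m,\quad\dim O=k.$$

**Definition 2** (Position). The *position* of $X$ is the vector $\operatorname{pos}(X)$ with coordinates
$$\operatorname{pos}_i(X)=\dim(X\cap F_{i-1})-\dim(X\cap F_i),\qquad i=1,2,3.$$

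We denote these coordinates by $(p,y,x)$. They lie in $[0,m]\times[0,n]\times[0,k]$ and sum to $\dim X$. In particular, $\operatorname{pos}(O)=(0,0,k)$.

**Proposition 3.** If $G$ is DR-submodular on the integer points of this box, then $G\circ\operatorname{pos}$ is bidirectional DR-submodular.

A generic subspace fills the three coordinates in order. In dimension $h$, its position is
$$\gamma(h)=\big(\min\{h,m\},\ \min\{(h-m)_+,n\},\ (h-m-n)_+\big).$$

**Lemma 4.** Fix $X$ and choose the flag uniformly at random, using the rotation-invariant distribution over $\mathbb R$. Over $\mathbb R$, we have $\operatorname{pos}(X)=\gamma(\dim X)$ almost surely. Over $\mathbb F_q$, for every integer $t\ge1$,
$$\Pr\big[\|\operatorname{pos}(X)-\gamma(\dim X)\|_\infty\ge t\big]\le 8q^{-t^2}.$$

Over $\mathbb R$, the position is discontinuous, but it has a smooth substitute. Let $\Pi_X$ be the orthogonal projection onto $X$, and let $E_i=F_{i-1}\cap F_i^\perp$. For $\omega>0$, put
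$$S_\omega=\Pi_{E_1}+\omega\Pi_{E_2}+\omega^2\Pi_{E_3},\qquad \operatorname{pos}^\omega_i(X)=\operatorname{tr}(\Pi_{E_i}\Pi_{S_\omega X}).$$
Each coordinate is a principal component analysis objective, evaluated after the change of coordinates $S_\omega$.

**Proposition 5.** The map $\operatorname{pos}^\omega$ takes values in the real box and satisfies $\operatorname{pos}^\omega(O)=(0,0,k)$. Along each cover, it increases by a nonnegative vector with coordinate sum one. It converges pointwise to $\operatorname{pos}$ as $\omega\to0$. If $G$ is $C^2$ and DR-submodular on the real box, then $G\circ\operatorname{pos}^\omega$ is bidirectional DR-submodular and is $C^2$ on each Grassmannian.

## 4 Examples

We construct two functions that are large at the position of $O$ and depend only on $h=p+y+x$ near the generic positions.

### 4.1 A piecewise quadratic function

Assume $1\le m\le k\le n$. Write $u=m-p$ and $v=n-y$, and set
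$$\phi(s)=\frac{s_+(s_++1)}2,\qquad \eta=\frac{\phi(k)}{n+k}.$$
On the integer box, define
$$H(p,y,x)=xu+\phi(m)-\phi(u-y)-\phi(x-v)+\eta h. \tag{4.1}$$
Its reference function is
$$H_0(h)=\phi(m)-\phi(m-h)-\phi(h-m-n)+\eta h.$$

**Proposition 6.** The function $H$ is nonnegative and DR-submodular, with $H(0,0,0)=0$ and $H(0,0,k)=km+\eta k$. It equals $H_0(p+y+x)$ at every integer point of the box within $\ell_1$-distance one of a generic position.

### 4.2 A function with the optimal gap

Fix $\kappa\in(0,1/2)$, so that $\theta=\theta(\kappa)\in(0,1)$. We now measure dimensions in units of $\dim O$. Put
$$\nu=\theta^{-2}-\theta,\qquad D=\theta+\nu+1=1/\kappa,\qquad \Omega=[0,\theta]\times[0,\nu]\times[0,1].$$
The generic positions form the polygonal path $P$ through $(0,0,0)$, $(\theta,0,0)$, $(\theta,\nu,0)$ and $(\theta,\nu,1)$. Let
$$T(s)=\frac{s_+^{2+\theta}}{2+\theta},\qquad \tau=T(1),\qquad \eta=\frac{(1-\theta^2)\tau}{D}.$$
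The directed cut is replaced by the symmetric function
$$W(w,x)=\theta\min\{w,x\}\max\{w,x\}^{1+\theta}-\theta^2T(\max\{w,x\}).$$
For $\delta>0$ and $w=1-p/\theta$, define
$$
\begin{aligned}
g(p,y,x)={}&\theta^2\tau+W(w,x)-(1-\theta^2)\,T\Big(x-\frac{\nu-y}{1-\theta^2}\Big)+\eta h\\
&+\delta\theta^2\Big[\tau-T\Big(w-\frac{x+(1+1/\delta)y}{\theta}\Big)\Big].
\end{aligned}\tag{4.2}
$$
The last term has size $O(\delta)$. It corrects the derivative in $y$ along the first segment of $P$. The reference function is the concave function
$$\Phi(h)=(1+\delta)\theta^2\big[\tau-T(1-h/\theta)\big]-T(h-D+1)+\eta h.$$

**Proposition 7.** The function $g$ is nonnegative and $C^2$ on $\Omega$, and all its second partial derivatives are nonpositive. The difference $g-\Phi(p+y+x)$ and its gradient vanish on $P$. Moreover, $g(0,0,1)>0$ and
$$\max_{0\le h\le1}\Phi(h)\le(1+\delta)\rho(\kappa)\,g(0,0,1).$$

This first-order agreement on $P$ can be turned into exact agreement near $P$.

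**Proposition 8.** For every $\kappa\in(0,1/2)$ and $\varepsilon>0$, there are a nonnegative $C^2$ DR-submodular function $G$ on $\Omega$, a nonnegative concave function $G_0$ on $[0,D]$ with $G_0(0)=0$, and a number $\sigma>0$ such that:

1. $G(p,y,x)=G_0(p+y+x)$ within Euclidean distance $\sigma$ of $P$;
2. $G(0,0,1)>0$ and $\max_{0\le h\le 1}G_0(h)\le(\rho(\kappa)+\varepsilon)\,G(0,0,1)$.

## 5 Algorithm and lower bounds

### 5.1 Biased double greedy

**Algorithm 1.** Biased double greedy for the height constraint.

1. Set $A=\bot$, $B=\top$ and $\theta=\sqrt{k/(d-k)}$.
2. While $h(B)-h(A)\ge2$, flip an independent coin.
   - With probability $\theta/(1+\theta)$, replace $A$ by a maximizer of $f$ over $\{A':A\prec A'\le B\}$.
   - Otherwise, replace $B$ by a maximizer of $f$ over $\{B':A\le B'\prec B\}$.
3. Let $C_0\prec C_1\prec\dots\prec C_d$ be all the values taken by $A$ and $B$. Let $a$ be a best cover of $\bot$.
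4. Return the best of $C_0,\dots,C_k$ and $a$.

**Theorem 9.** Let $\mathcal L$ be a modular lattice of height $d$, let $f\ge0$ satisfy (D) and (U), and let $1\le k\le d/2$. Algorithm 1 uses $d$ exact greedy steps and the value $f(\bot)$. With $\rho=\rho(k/d)$, its output $X$ satisfies
$$\mathbb E f(X)\ge\max\Big\{\frac1k,\ \rho-\sqrt{\frac\rho k}\Big\}\,\mathrm{OPT}.$$

### 5.2 Lower bounds

The function of Section 4.1 gives a bound that is effective for small $k/d$.

**Theorem 10.** Let $1\le k\le d/3$ and $Q<\infty$. Every algorithm on $\mathcal L(\mathbb R^d)$ that makes at most $Q$ queries of radius one has ratio at most
$$\sqrt{\frac{k}{d-k}}+\frac3{2k}.$$
On $\mathcal L(\mathbb F_q^d)$, the same holds with the additional term $8(Q+1)/q$.

The function of Section 4.2 gives the exact constant when $k$ is proportional to $d$. It also tolerates queries of linear radius.

**Theorem 11.** For every $\kappa\in(0,1/2]$ and $\varepsilon>0$, there is $c>0$ with the following property. If $k=k(d)$ satisfies $k/d\to\kappa$, then for all sufficiently large $d$:

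1. For every prime power $q$, an algorithm on $\mathcal L(\mathbb F_q^d)$ making at most $q^{cd^2}$ queries of radius at most $cd$ has ratio at most $\rho(\kappa)+\varepsilon$.
2. For every $Q<\infty$, an algorithm on $\mathcal L(\mathbb R^d)$ making at most $Q$ such queries has ratio at most $\rho(\kappa)+\varepsilon$. This holds even on instances that are $C^2$ on each Grassmannian.

The lattice $\mathcal L(\mathbb F_q^d)$ has $q^{\Theta(d^2)}$ elements, so the exponent in part 1 has the optimal order. The hard instances in both theorems satisfy $f(\bot)=0$.

Let $R(k,d)$ be the supremum of the ratios of algorithms on $\mathcal L(\mathbb R^d)$ that make a bounded number of $1$-queries. The bound may depend arbitrarily on $k$ and $d$.

**Corollary 12.** Uniformly for $1\le k\le d/2$,
$$R(k,d)=\Theta\Big(\frac1k+\sqrt{\frac kd}\Big).$$
Hence $\min_{1\le k\le d/2}R(k,d)=\Theta(d^{-1/3})$. If $k\le d/2$ and $k/d^{1/3}\to\infty$, then $R(k,d)=(1+o(1))\rho(k/d)$.

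## 6 Conclusion

Directional DR-submodularity gives a constant ratio under a height constraint for monotone objectives, and without a constraint for non-monotone ones. It gives no constant ratio for the combination. When $k/d\to\kappa\in(0,1/2]$, the oracle threshold is $\rho(\kappa)$, which tends to zero with $\kappa$.

Our lower bounds concern the whole function class, and do not show that explicitly given quantum cut functions are hard. The $C^2$ instances depend on the query budget, and we give no uniform bound on their derivatives. We also leave open the exact order of the ratio over a fixed finite field when $k=o(d)$.

## References

[1] V. Aggarwal and D. Du. A $(2\sqrt3-3)$-approximation for online and offline non-monotone DR-submodular maximization. arXiv:2610.21072, 2026.

[2] N. Buchbinder, M. Feldman, J. Naor and R. Schwartz. Submodular maximization with cardinality constraints. *SODA*, 1433–1452, 2014.

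[3] N. Buchbinder, M. Feldman, J. Naor and R. Schwartz. A tight linear time (1/2)-approximation for unconstrained submodular maximization. *SIAM Journal on Computing* 44(5), 2015.

[4] U. Feige, V. S. Mirrokni and J. Vondrák. Maximizing non-monotone submodular functions. *SIAM Journal on Computing* 40(4), 2011.

[5] C. Gottschalk and B. Peis. Submodular function maximization over distributive and integer lattices. arXiv:1505.05423, 2015.

[6] T. Maehara and S. Nakashima. Rank axiom of modular supermatroids: A connection with directional DR submodular functions. arXiv:2009.00200, 2020.

[7] T. Maehara, S. Nakashima and Y. Yamaguchi. Multiple knapsack-constrained monotone DR-submodular maximization on distributive lattice: Continuous greedy algorithm on median complex. arXiv:1907.04279, 2019.

[8] S. Nakashima and T. Maehara. Subspace selection via DR-submodular maximization on lattices. *AAAI*, 2019. arXiv:1805.07455.

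[9] J. Vondrák. Symmetry and approximability of submodular maximization problems. *SIAM Journal on Computing* 42(1), 2013.

# Appendix

## A Proofs

**Proof of Proposition 3.** For a cover $X\prec X'$, there is a unique $i\in\{1,2,3\}$ with $X'\le X+F_{i-1}$ and $X'\not\le X+F_i$. We call it the *type* of the cover. Equivalently, $X'=X+\langle a\rangle$ for some $a\in F_{i-1}\setminus(X+F_i)$.

The difference $\dim(X'\cap F_j)-\dim(X\cap F_j)$ is one if $X'\le X+F_j$, and zero otherwise. So a cover of type $i$ adds the $i$-th unit vector to the position. In particular, $\operatorname{pos}$ is monotone.

Let $X\le Y\prec Y'$, where the cover has type $i$. Write $Y'=Y+\langle b\rangle$ with $b\in F_{i-1}\setminus(Y+F_i)$. Then $b\notin X+F_i$, so $X\prec X+\langle b\rangle$ also has type $i$. Since $\operatorname{pos}(X)\le\operatorname{pos}(Y)$, the DR-submodularity of $G$ gives the downward inequality.

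Let $X\prec X'\le Y$, where $X'=X+\langle a\rangle$ and $a\in F_{i-1}\setminus(X+F_i)$. Choose a hyperplane $K\ge X+F_i$ with $a\notin K$, and put $\mathring Y=Y\cap K$. Then $X\le\mathring Y$, $Y=\mathring Y+\langle a\rangle$ and $a\notin\mathring Y+F_i$. Hence $\mathring Y\prec Y$ has type $i$, which gives the upward inequality. ∎

**Proof of Lemma 4.** Let $h=\dim X$. For a subspace $F$ of dimension $s$, define its excess
$$e(F)=\dim(X\cap F)-(h+s-d)_+\ge0.$$
Then
$$\operatorname{pos}(X)-\gamma(h)=\big(-e(U),\ e(U)-e(O),\ e(O)\big),$$
whose maximum norm is $\max\{e(U),e(O)\}$. Each of $U$ and $O$ is uniformly distributed among the subspaces of its dimension. Over $\mathbb R$, both excesses vanish almost surely.

Over $\mathbb F_q$, it suffices to show $\Pr[e(F)\ge t]\le4q^{-t^2}$ for uniform $F$. Passing to the annihilators of $X$ and $F$ preserves the excess, so we may assume $h+s\le d$. We may also assume $t\le\min\{h,s\}$.

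The number of $t$-dimensional subspaces of $X$ is at most
$$q^{t(h-t)}\prod_{i\ge1}(1-q^{-i})^{-1}\le4q^{t(h-t)}.$$
Each lies in $F$ with probability $\prod_{i=0}^{t-1}(q^s-q^i)/(q^d-q^i)\le q^{-t(d-s)}$. The union bound gives $4q^{-t^2-t(d-h-s)}\le4q^{-t^2}$. ∎

**Proof of Proposition 5.** We have $0\le\operatorname{tr}(\Pi_{E_i}\Pi_{S_\omega X})\le\dim E_i$ and $S_\omega O=O=E_3$. This proves the first claims.

For $X\prec X'$, let $z$ be a unit vector of $S_\omega X'$ orthogonal to $S_\omega X$. Then
$$\operatorname{pos}^\omega(X')-\operatorname{pos}^\omega(X)=\big(\|\Pi_{E_i}z\|^2\big)_{i=1,2,3}.$$
This vector is nonnegative, has coordinate sum one, and depends only on $z$.

Given $X\le Y\prec Y'$, take the vector $z$ of the cover $Y\prec Y'$ and put $b=S_\omega^{-1}z$. The cover $X\prec X+\langle b\rangle$ has the same vector $z$. Given $X\prec X'\le Y$, take the vector $z$ of $X\prec X'$ and put $\mathring Y=S_\omega^{-1}(S_\omega Y\cap z^\perp)$. Then $X\le\mathring Y$, $\mathring Y+X'=Y$, and the cover $\mathring Y\prec Y$ has the same vector $z$. In both cases, the DR-submodularity of $G$ gives the required inequality.

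The map $X\mapsto\Pi_{S_\omega X}$ is smooth on each Grassmannian, so $G\circ\operatorname{pos}^\omega$ is $C^2$ there.

For convergence, choose a basis of $X$ consisting, for each $i$, of $\operatorname{pos}_i(X)$ vectors of $X\cap F_{i-1}$ that are independent modulo $F_i$. For such a vector $b$, we have $\omega^{1-i}S_\omega b\to\Pi_{E_i}b$. These limits are linearly independent. Thus $S_\omega X$ converges to a direct sum of subspaces of the $E_i$, of dimensions $\operatorname{pos}_i(X)$. ∎

**Proof of Proposition 6.** On the integers, $\phi(s)-\phi(s-1)=s_+$, so $\phi$ is nondecreasing and convex. The terms $-\phi(m-p-y)$ and $-\phi(x+y-n)$ are concave functions of sums of coordinates, and hence DR-submodular. The only nonzero second difference of $x(m-p)$ is the mixed difference $-1$. So $H$ is DR-submodular.

The terms $xu$ and $\phi(m)-\phi(u-y)$ are nonnegative. If $t=x-v$ is positive, then $t\le k$ and $h\ge n+t$. Therefore
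$$\phi(t)\le\frac tk\phi(k)=\eta\Big(\frac{tn}k+t\Big)\le\eta h.$$
Hence $H\ge0$. The two stated values follow by substitution, using $k\le n$.

Since $m-h=u-y-x$ and $h-m-n=x-v-u$,
$$H-H_0=xu-\big[\phi(u-y)-\phi(u-y-x)\big]-\big[\phi(x-v)-\phi(x-v-u)\big].$$
All three terms vanish if $x=0$ or $u=0$, and this covers the generic positions. A point with $x,u\ge1$ that is adjacent to a generic position has one of two forms.

- It has $x=1$, $y=0$ and $v=n$. The difference is $u-u-0=0$.
- It has $u=1$, $v=0$ and $y=n$. The difference is $x-0-x=0$. ∎

**Proof of Proposition 7.**

*Second derivatives.* For $0\le x\le w$ with $w>0$,
$$W_x=\theta w^{1+\theta},\qquad W_w=\theta(1+\theta)xw^\theta-\theta^2w^{1+\theta},$$
$$W_{xx}=0,\qquad W_{xw}=\theta(1+\theta)w^\theta,\qquad W_{ww}=-\theta^2(1+\theta)w^{\theta-1}(w-x).$$
On the diagonal, $W_x=W_w$ and $W_{xx}=W_{ww}=0$. All these derivatives tend to zero at the origin. By symmetry, $W$ is $C^2$ on $[0,1]^2$, with $W_{xx},W_{ww}\le0\le W_{xw}$. Since $w$ decreases in $p$, all second partial derivatives of $W(1-p/\theta,x)$ are nonpositive.

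The other two nonlinear terms of (4.2) are negative multiples of the convex $C^2$ function $T$. Each is applied to an affine form whose nonzero coefficients share a sign. Their second partial derivatives are therefore nonpositive too.

*Agreement on $P$.* Substitution gives $g=\Phi(h)$ on each segment. We compute the derivatives in the order $(p,y,x)$, omitting the common summand $\eta$.

- On the first segment, $x=y=0$. The term $W$ contributes $\theta w^{1+\theta}(1,0,1)$. The $\delta$-term contributes $\theta w^{1+\theta}(\delta,1+\delta,\delta)$, and the remaining term contributes zero. Each derivative equals $(1+\delta)\theta w^{1+\theta}$.
- On the second segment, $w=x=0$. All contributions vanish.
- On the third segment, $w=0$ and $y=\nu$. The term $W$ contributes $-x^{1+\theta}(1,0,\theta^2)$. The $\delta$-term contributes zero, and the remaining term contributes $-x^{1+\theta}(0,1,1-\theta^2)$. Each derivative equals $-x^{1+\theta}$.

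In every case, the common value is $\Phi'(h)-\eta$.

*Nonnegativity.* The $\delta$-term is nonnegative, because the argument of $T$ in it is at most one. The first line of (4.2) is concave in each coordinate, so it suffices to check that line at the vertices of $\Omega$.

We always have $\theta^2\tau+W\ge0$. Also $\nu=(1-\theta^3)/\theta^2\ge1-\theta^2$. Hence the subtracted term vanishes at every vertex except $(\theta,\nu,1)$ and $(0,\nu,1)$. At these two vertices, the first line equals, respectively,
$$-(1-\theta^2)\tau+\eta D=0\qquad\text{and}\qquad\theta-(1-\theta^2)\tau+\eta(D-\theta)=\theta(1-\eta)>0.$$

*The gap.* We have $g(0,0,1)\ge\theta+\eta$, and $\Phi(h)\le(1+\delta)(\theta^2\tau+\eta)$ for $h\le1$. From $D=1+\theta^{-2}$ and $\theta=2\theta\tau+\theta^2\tau$, we obtain
$$\theta^2\tau+\eta=\frac{2\tau\theta^2}{1+\theta^2},\qquad \theta+\eta=2\tau\theta+\frac{2\tau\theta^2}{1+\theta^2}.$$
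The quotient of these numbers is $1/(1+\theta+1/\theta)=\rho(\kappa)$. ∎

**Proof of Proposition 8.** Fix $\delta=\varepsilon/2$ and put $\Delta=g-\Phi(h)$. Let $r(s)$ be the Euclidean distance from $s$ to $P$. By Proposition 7 and Taylor's theorem on the convex set $\Omega$,
$$|\Delta|=O(r^2),\qquad\|\nabla\Delta\|=O(r). \tag{A.1}$$
Implicit constants in this proof may depend on $\kappa$ and $\delta$, but not on the integer $J$ chosen below.

Let $a_j=4^{-j}r(0,0,1)>0$ for $j=1,\dots,J$. Fix a smooth probability density supported in the unit ball of $\mathbb R^3$. Let $\chi_j$ be the indicator of $\{r\ge2a_j\}$, convolved with this density scaled to radius $a_j$. Then $\chi_j=0$ where $r\le a_j$, and $\chi_j=1$ where $r\ge3a_j$.

The first and second derivatives of $\chi_j$ are $O(1/a_j)$ and $O(1/a_j^2)$. They are supported in the sets $\{a_j\le r\le3a_j\}$, which are pairwise disjoint. Hence the average $\chi=J^{-1}\sum_j\chi_j$ takes values in $[0,1]$ and satisfies, off $P$,
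$$\|\nabla\chi\|=O\Big(\frac1{Jr}\Big),\qquad\|\nabla^2\chi\|=O\Big(\frac1{Jr^2}\Big). \tag{A.2}$$
It vanishes within distance $\sigma=a_J$ of $P$, and equals one at $(0,0,1)$.

Define
$$G=(1-\chi)\Phi(h)+\chi g+\lambda h(D-h),\qquad G_0(h)=\Phi(h)+\lambda h(D-h).$$
By (A.1) and (A.2), there is a constant $K>0$ such that, for any two coordinates $i,l$,
$$\partial_i\partial_lG\le(1-\chi)\Phi''(h)+\chi\,\partial_i\partial_lg+K/J-2\lambda.$$
With $\lambda=K/(2J)$, the right-hand side is nonpositive. So $G$ is DR-submodular.

The function $\Phi$ is nonnegative on $[0,D]$, since it is the restriction of $g$ to $P$. It is also concave, with $\Phi(0)=0$. Thus $G\ge0$, the function $G_0$ has the stated properties, and part 1 holds.

Finally, $G(0,0,1)\ge g(0,0,1)$, and $G_0\le\Phi+\lambda D$ on $[0,1]$. Part 2 follows from Proposition 7 for large $J$. ∎

**Proof of Theorem 9.** Fix a feasible element $O$. Applying (D) with $X=\bot$ along a maximal chain from $\bot$ to $O$ gives
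$$f(O)\le f(\bot)+k\big(f(a)-f(\bot)\big)_+\le k\max\{f(\bot),f(a)\}.$$
This proves the bound $1/k$ and shows that $\mathrm{OPT}$ is finite. For the other bound, write $c_l=f(C_l)$ and $M=\max_{l\le k}c_l$.

*The chain is concave.* Let $0<l<d$. Suppose that $C_l$ was created as a new value of $A$. At that time $B\ge C_{l+1}$, so $C_l$ maximizes $f$ among the elements strictly between $C_{l-1}$ and $C_{l+1}$. Condition (D) for $C_{l-1}\le C_l\prec C_{l+1}$ then gives
$$c_{l+1}-c_l\le c_l-c_{l-1}.$$
If $C_l$ was created as a new value of $B$, it has the same maximizing property, and (U) gives the same inequality.

Let $\mu=(c_k-c_{k-1})_+$. If $\mu>0$, concavity gives $c_l\le c_k+\mu(l-k)$ and $k\mu\le c_k-c_0\le\mathrm{OPT}$. If $\mu=0$, it gives $c_l\le M$ for all $l$. In both cases,
$$c_l\le M+\mu(l-k)\quad(0\le l\le d),\qquad 0\le\mu\le\mathrm{OPT}/k. \tag{A.3}$$

*Tracking $O$.* For the analysis, we maintain an element $Z$ with $A\le Z\le B$, starting from $Z=O$. We stop at the first time $N$ at which $Z\in\{A,B\}$. Before that time $h(B)-h(A)\ge2$, so the loop is still running. In particular, $N\le d-1$.

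Suppose $A<Z<B$. Let $A'$ and $B'$ be the results of the two possible steps, and put
$$\alpha=f(A')-f(A),\qquad\beta=f(B')-f(B).$$

- If $A$ is updated, replace $Z$ by some $Z'$ with $Z\prec Z'\le B$ and $A'\le Z'$. When $A'\not\le Z$, modularity allows $Z'=Z\vee A'$. Otherwise, any cover of $Z$ below $B$ will do. By (U) and the choice of $B'$, we have $f(Z')-f(Z)\ge-\beta$.
- If $B$ is updated, replace $Z$ by some $Z'$ with $A\le Z'\prec Z$ and $Z'\le B'$. When $Z\not\le B'$, take $Z'=Z\wedge B'$. Otherwise, any lower cover of $Z$ above $A$ will do. By (D) and the choice of $A'$, we have $f(Z')-f(Z)\ge-\alpha$.

All choices are fixed as functions of the coin flips so far. Consider the potential
$$\Psi=f(Z)+\theta^{-1}f(A)+\theta f(B).$$
Its conditional expected change in one step is at least
$$\frac\theta{1+\theta}\Big(-\beta+\frac\alpha\theta\Big)+\frac1{1+\theta}\big(-\alpha+\theta\beta\big)=0.$$
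Since $f\ge0$ and $N$ is bounded, $f(O)\le\mathbb E\Psi_N$.

*The potential at time $N$.* Let $i$ and $j$ count the updates of $A$ and $B$ up to time $N$. At that time,
$$h(A)=i,\qquad h(B)=d-j,\qquad h(Z)=h(O)+i-j\le k+i-j.$$
Since $A\le Z$, we have $j\le k$. The three elements $A,B,Z$ all lie on the chain. By (A.3) and the identity $\theta(d-k)=k/\theta$,
$$\Psi_N\le\frac M\rho+\mu\Big[(i-j)+\frac{i-k}\theta+\theta(d-j-k)\Big]=\frac M\rho+\mu\,\frac{1+\theta}\theta\,(i-\theta j).$$

The variable $z=i-\theta j$ is a random walk stopped at time $N$. Its steps have mean zero and variance $\theta$. Optional stopping gives
$$\mathbb Ez=0,\qquad\mathbb Ez^2=\theta\,\mathbb EN=\theta(1+\theta)\,\mathbb Ej\le\theta(1+\theta)k.$$
Hence $\mathbb Ez_+=\frac12\mathbb E|z|\le\frac12\sqrt{\theta(1+\theta)k}$. By (A.3), $\mu z\le z_+\,\mathrm{OPT}/k$ in every outcome. Therefore
$$f(O)\le\frac{\mathbb EM}\rho+\sqrt{\frac{(1+\theta)^3}{4\theta k}}\;\mathrm{OPT}\le\frac{\mathbb EM}\rho+\frac{\mathrm{OPT}}{\sqrt{\rho k}}.$$
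The last step uses $(1+\theta)^3\le4(1+\theta+\theta^2)$, which holds for $\theta\le1$. Taking the supremum over feasible $O$ completes the proof. ∎

Both lower bounds use the following standard argument.

**Lemma 13.** Let $f_0$ be a fixed instance whose feasible values are at most $M_0$. Let $f$ be a random instance with $\mathrm{OPT}(f)\ge M_1>0$. Suppose that, for every fixed $X$, the $r$-queries at $X$ to $f$ and $f_0$ differ with probability at most $\zeta$. Then every algorithm with at most $Q$ queries of radius at most $r$ has, on some realization of $f$, ratio at most $M_0/M_1+(Q+1)\zeta$.

**Proof.** Fix the random seed and run the algorithm on $f_0$. Its query centers and its output are at most $Q+1$ subspaces that do not depend on $f$. With probability at least $1-(Q+1)\zeta$, the two functions agree within distance $r$ of all of them. In that event, the run on $f$ is identical, and its output has value at most $M_0$. Otherwise, the value is at most $\mathrm{OPT}(f)$. Averaging the quotient of the value and $\mathrm{OPT}(f)$ over the seed and over $f$ proves the claim. ∎

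**Proof of Theorem 10.** Let $\theta=\sqrt{k/(d-k)}$, $m=\lceil\theta k\rceil$ and $n=d-k-m$. Since $k\le d/3$, we have $1\le m\le k\le n$.

For a uniformly random flag, put $f=H\circ\operatorname{pos}$ and $f_0(X)=H_0(\dim X)$. The function $H_0$ is concave, and it is nonnegative because $H_0(h)=H(\gamma(h))$. Both $f$ and $f_0$ take finitely many values. By Propositions 3 and 6, both are instances.

If $X$ has generic position, Proposition 6 shows that $f=f_0$ within distance one of $X$. By Lemma 4, we may apply Lemma 13 with $\zeta=0$ over $\mathbb R$, and with $\zeta=8/q$ over $\mathbb F_q$. We take $M_0=\phi(m)+\eta k$ and $M_1=km$.

Since $n+k\ge d-k$, we have $\eta\le\theta^2(k+1)/2$. Hence
$$\frac{M_0}{M_1}=\frac{m+1}{2k}+\frac\eta m\le\Big(\frac\theta2+\frac1k\Big)+\frac{\theta(k+1)}{2k}\le\theta+\frac3{2k}.\qquad∎$$

**Proof of Theorem 11.** By the continuity of $\rho$, we can choose $\kappa'\in(0,\kappa)$ and $\varepsilon'>0$ with
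$$\frac\kappa{\kappa'}\big(\rho(\kappa')+\varepsilon'\big)<\rho(\kappa)+\frac\varepsilon2.$$
Take $\theta$, $\nu$, $G$, $G_0$ and $\sigma$ from Section 4.2 and Proposition 8, applied to $\kappa'$ and $\varepsilon'$. Put
$$k'=\lfloor\kappa'd\rfloor,\qquad m=\lfloor\theta\kappa'd\rfloor,\qquad n=d-m-k',\qquad \ell=\kappa'd+2/\nu.$$
Since $\kappa'(\theta+\nu+1)=1$, we have $(m,n,k')/\ell\le(\theta,\nu,1)$, and the difference is $O(1/d)$.

Use a uniformly random flag with $\operatorname{codim}U=m$ and $\dim O=k'$. Every position divided by $\ell$ lies in $\Omega$. Every $\gamma(h)/\ell$ is within distance $O(1/d)$ of $P$. Define the instances
$$f(X)=G(\operatorname{pos}(X)/\ell),\qquad f_0(X)=G_0(\dim X/\ell).$$

*Values.* For large $d$, the subspace $O$ is feasible. We may therefore take $M_1=G(0,0,k'/\ell)$, which tends to $G(0,0,1)$.

Since $G_0$ is concave and $G_0(0)=0$, we have $G_0(h)\le hG_0(1)$ for $h\ge1$. So we may take
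$$M_0=\max\{1,k/\ell\}\,\big(\rho(\kappa')+\varepsilon'\big)\,G(0,0,1).$$
Since $k/\ell\to\kappa/\kappa'$, we get $M_0/M_1\le\rho(\kappa)+\varepsilon/2$ for large $d$.

*Queries.* Let $c_1=\sigma\kappa'/4$, $c=\min\{c_1,c_1^2/2\}$ and $t=\lceil c_1d\rceil$. Suppose that
$$\|\operatorname{pos}(X)-\gamma(\dim X)\|_\infty<t. \tag{A.4}$$
Let $Y$ be within distance $cd$ of $X$. We can pass from $X$ to $Y$ through $X\cap Y$ using at most $cd$ covers. Each changes the position by a vector of Euclidean norm at most one. So the distance from $\operatorname{pos}(Y)/\ell$ to $P$ is at most
$$\frac{\sqrt3\,t+cd}\ell+O(1/d)\le\frac{\sqrt3+1}4\,\sigma+O(1/d)<\sigma$$
for large $d$. Thus (A.4) implies that $f=f_0$ within distance $cd$ of $X$.

*Finite fields.* By Lemma 4, we may take $\zeta=8q^{-c_1^2d^2}$. For $Q\le q^{cd^2}$,
$$(Q+1)\zeta\le16\cdot2^{-c_1^2d^2/2}\le\varepsilon/2$$
for large $d$, uniformly in $q$. Lemma 13 proves part 1.

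*The real field.* Replace $\operatorname{pos}$ by $\operatorname{pos}^\omega$ in the definition of $f$ and in (A.4). By Proposition 5, the new $f$ is bidirectional DR-submodular and $C^2$ on each Grassmannian. Its greedy maxima are attained by compactness. The same proposition shows that the estimates on values and queries remain valid.

For fixed $X$, Proposition 5 and Lemma 4 give $\operatorname{pos}^\omega(X)\to\gamma(\dim X)$ almost surely. So the probability that (A.4) fails tends to zero as $\omega\to0$. By rotation invariance, this probability depends on $X$ only through $\dim X$. We can therefore choose one $\omega$ for which it is at most $\varepsilon/(2(Q+1))$ for every $X$. Lemma 13 proves part 2. ∎

**Proof of Corollary 12.** Write $\rho=\rho(k/d)$ and $\theta=\theta(k/d)$. Both are $\Theta(\sqrt{k/d})$ for $k\le d/2$.

If $\rho k\le4$, then $1/k\ge(\rho+1/k)/5$. If $\rho k>4$, then $\rho-\sqrt{\rho/k}\ge\rho/2\ge(\rho+1/k)/5$. Theorem 9 therefore gives the lower bound on $R(k,d)$. The upper bound follows from Theorem 10 for $k\le d/3$, and from $R(k,d)\le1$ otherwise. Minimizing $1/k+\sqrt{k/d}$ over $k$ gives $\Theta(d^{-1/3})$.

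Now suppose that $k/d^{1/3}\to\infty$. Then $\rho k\to\infty$, so Theorem 9 gives $R(k,d)\ge(1-o(1))\rho$.

For the reverse inequality, it suffices to consider subsequences on which $k/d$ converges to some $\kappa\in[0,1/2]$. If $\kappa>0$, apply Theorem 11 with arbitrarily small $\varepsilon$. If $\kappa=0$, Theorem 10 gives
$$\frac{R(k,d)}\rho\le1+\theta+\theta^2+\frac3{2\rho k}\longrightarrow1.\qquad∎$$
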